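# A full-step interior-point algorithm for linear optimization in deterministic matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic primal–dual interior-point algorithm for linear optimization with $n$ variables that takes only full steps. It needs a strictly feasible starting point in a fixed wide neighborhood of the central path, with barrier parameter $\mu^0$. For any $R\ge2$, an iteration divides the barrier parameter by $R$, using one projection matrix and $O(n^2R\log(nR))$ further operations. If $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, where $2<\omega\le3$, then a feasible pair with duality gap at most $\varepsilon\le n\mu^0$ is found in $O\big(n^\omega(1+\log(n\mu^0/\varepsilon)/\log n)\big)$ operations. A bound matching matrix multiplication for every possible exponent was previously obtained with randomization. When a tree decomposition of width $\tau$ of the row intersection graph is also given, a randomized implementation takes $\tilde O(n\tau^{\omega-1})$ expected operations per halving of the barrier parameter, improving on $\tilde O(n\tau^{(\omega+1)/2})$. All bounds count exact real operations.

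**Keywords:** Linear optimization; Interior-point methods; Full step; Matrix multiplication; Treewidth

## 1. Introduction

The cost of an interior-point method (IPM) for linear optimization (LO) depends on the number of iterations and on the work in each. Both have been studied since Karmarkar [13]. Darvay [7] obtained a full-Newton step method by taking square roots in the centering equation. Wang, Bi and Liu [20] derived the same direction, up to a constant, from the finite kernel $(t-1)^2/2$ and proved an $O(\sqrt nL)$ iteration bound, where $L$ is the input length. These methods form and solve on the order of $\sqrt n$ Newton systems to halve the barrier parameter.

Much of this work can be saved. Anstreicher [2] reached $O(n^3L/\log n)$ operations in total. Cohen, Lee and Song [6] gave a randomized method whose cost per halving is, up to factors $n^{o(1)}$,
$$n^\omega+n^{2.5-\alpha/2}+n^{2+1/6},$$
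where $\alpha$ is the dual exponent of matrix multiplication. Van den Brand [3] obtained this bound deterministically. Jiang, Song, Weinstein and Zhang [12] lowered $1/6$ to $1/18$ using randomization. Recently, Jiang, Kyng and Zöcklein [11] removed both additional terms. Their method reduces the barrier parameter by a constant factor with one projection matrix and a randomized recentering procedure of expected cost $O(n^2\log^4n)$.

For problems of treewidth $\tau$, Dong, Lee and Ye [8] need $\tilde O(n\tau^2)$ operations per halving. The best bound known to us is $\tilde O(n\tau^{(\omega+1)/2})$, due to Gu and Song [10]. Both methods are randomized.

In this paper we keep the scaled Newton system and the full step of [20], and change the right-hand side of the system. As in [20], a starting point near the central path is assumed. We prove two results.

- **General matrices (Theorem 4.5).** A deterministic algorithm reaches duality gap $\varepsilon$ in $O\big(n^\omega(1+\log(n\mu^0/\varepsilon)/\log n)\big)$ operations, for any valid multiplication exponent $\omega\in(2,3]$. This removes the additional terms of [3] and the randomization of [11]. The exponent is that of [11], but the number of projection matrices is smaller by a factor of order $\log n$. In particular, reducing the gap by any fixed power of $n$ costs $O(n^\omega)$ operations.
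- **Matrices with a given tree decomposition of width $\tau$ (Theorem 4.9).** A randomized implementation costs $\tilde O(n\tau^{\omega-1})$ expected operations per halving. This saves a factor $\tau^{(3-\omega)/2}$ over [10].

For dense problems with far fewer constraints than variables, the methods of [4,5,16] can be faster, and we claim no improvement over them.

The plan of fixing one projection matrix for a long step, and exploiting an $\ell_1$ bound on the scaled variables, is taken from [11]. Our inner procedure is a form of mirror descent [17] with a hyperbolic potential [9]. An exponential mirror map is also used for network flows in [21]. We round the state to a grid with hysteresis, as in quantized-state integration [14]. The main new point is that, on a quadratic grid, a halving needs only $O(n\log n)$ coordinate changes. The whole trajectory can therefore be followed exactly. The sparse implementation adapts the sketching techniques of [5,8].

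Section 2 describes the outer algorithm, and Section 3 introduces the grid and its potential function. Section 4 contains the analysis and the complexity bounds. Section 5 concludes.

We write $e$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. Products, quotients, inequalities and scalar functions of vectors are componentwise. The notation $\tilde O$ hides powers of $\log n$. Arithmetic operations, comparisons and square roots have unit cost, as do random bits in Section 4.3. Throughout, $\omega\in(2,3]$ is any fixed number such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations. Positive definite matrices can then be inverted within the same bound by block elimination [19].

## 2. Preliminaries

Let $A\in\mathbb R^{m\times n}$ have rank $m\ge1$, and let $n\ge2$. We consider the pair
$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$
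The duality gap of a feasible triple $(x,y,s)$ is $x^Ts$. The central path consists of the feasible triples with $xs=\mu e$ for some $\mu>0$. We use a wide neighborhood of the type introduced in [15]:
$$\mathcal N(\mu)=\{(x,y,s)\text{ feasible}:\ xs\ge\mu e,\ \ x^Ts\le9n\mu\}.\tag{1}$$
The proximity measure of [20] is $\delta=\|e-\sqrt{xs/\mu}\|$. Every feasible triple with $\delta\le1/2$ lies in $\mathcal N(\mu/4)$. If no starting point is known, the self-dual embedding [18] gives a problem with $O(n)$ variables and a known central point.

For $(x,y,s)\in\mathcal N(\mu)$, put $v=\sqrt{xs/\mu}$ and $\bar A=A\,\mathrm{diag}(v/s)$. Then
$$v\ge e,\qquad\|v\|^2\le9n.\tag{2}$$
The scaled Newton system with right-hand side $p$ is
$$\bar Ad_x=0,\qquad\bar A^Td_y+d_s=0,\qquad d_x+d_s=p.\tag{3}$$
Its solution satisfies $d_s=Qp$ and $d_x=p-Qp$, where
$$Q=\bar A^T(\bar A\bar A^T)^{-1}\bar A$$
is the orthogonal projection onto the row space of $\bar A$. The full step is
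$$x^+=x+xd_x/v,\qquad y^+=y+d_y,\qquad s^+=s+sd_s/v.\tag{4}$$
For every $p$, this step preserves the equality constraints. Since $d_x^Td_s=0$, we have
$$x^+s^+=\mu(v+d_x)(v+d_s),\qquad (x^+)^Ts^+=\mu\big(\|v\|^2+v^Tp\big).\tag{5}$$

The method of [20] uses $p=e-v$. Ours uses a vector $p^*$ constructed in Section 4.1.

> **Algorithm 1.** Full-step IPM for LO
>
> **Input:** a reduction factor $R\ge2$; a triple $(x^0,y^0,s^0)\in\mathcal N(\mu^0)$; an accuracy $\varepsilon\in(0,n\mu^0]$.
>
> **begin**
> $\quad(x,y,s):=(x^0,y^0,s^0)$; $\mu:=\mu^0$;
> $\quad$**while** $9n\mu>\varepsilon$ **do**
> $\qquad$compute $v$ and a representation of $Q$;
> $\qquad$perform an admissible run and obtain $p^*$ from (9);
> $\qquad$solve (3) with $p=p^*$ and take the full step (4);
> $\qquad\mu:=\mu/R$;
> $\quad$**end while**
> **end**

## 3. Properties of the grid and the potential function

Fix the parameters
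$$\kappa=\sqrt{2/R},\qquad\gamma=\frac{\sqrt\kappa}{15},\qquad\lambda=\frac{\kappa^2}4,\qquad\ell=\lceil\log_2(nR)\rceil,\qquad T=8R\ell.\tag{6}$$
Thus $\kappa\le1$, $\gamma\le1/15$, $\lambda\le1/4$ and $\lambda T=4\ell$.

For an integer $k$, called a *level*, define
$$u(k)=1+\gamma|k|,\qquad\xi(k)=\begin{cases}\kappa\,u(k)^2,&k\ge0,\\ \kappa\,u(k)^{-2},&k<0.\end{cases}$$
The points $(\xi(k),\xi(-k))$ form a grid on a hyperbola, since $\xi(k)\xi(-k)=\kappa^2$. Put
$$h(k)=\xi(k)+\xi(-k),\qquad z(k)=\xi(k)-\xi(-k),\qquad\rho(k)=2u(k)/\gamma.$$
The function $z$ is odd and increasing, and $h(k)\ge\kappa u(k)^2$.

Define breakpoints by
$$\beta(0)=0,\qquad\beta(k)=\beta(k-1)+\gamma/u(k),\qquad\beta(-k)=-\beta(k)\qquad(k\ge1).$$
Then $\beta(k)\to\infty$ as $k\to\infty$. Let $\pi:\mathbb R\to\mathbb R$ be the piecewise linear interpolant with $\pi(\beta(k))=k$. Let $\psi$ be the function with $\psi(0)=0$ whose derivative is the piecewise linear interpolant with $\psi'(\beta(k))=z(k)$. It is even, convex and continuously differentiable. Our potential function is $\Psi(w)=\sum_i\psi(w_i)$.

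**Lemma 3.1.** *Let $k$ be an integer. On the interval $[\beta(k-1),\beta(k+1)]$ one has*
$$(\psi'(w)-z(k))^2\le\kappa^2h(k)/9,$$
*and the slopes of $\pi$ are at most $\rho(k)$. Moreover, $\rho(k)\le30\sqrt{h(k)}/\kappa$.*

**Proof.** For $j\ge0$,
$$z(j+1)-z(j)=\kappa\big(u(j+1)^2-u(j)^2\big)\big(1+u(j)^{-2}u(j+1)^{-2}\big)\le2\kappa\gamma(2u(j)+\gamma)\le5\kappa\gamma u(j).$$
Since $z$ is odd, $|z(k\pm1)-z(k)|\le5\kappa\gamma u(k)$ for every $k$. On the stated interval, $\psi'(w)$ lies between $z(k-1)$ and $z(k+1)$. Hence
$$(\psi'(w)-z(k))^2\le25\kappa^2\gamma^2u(k)^2=\kappa^3u(k)^2/9\le\kappa^2h(k)/9.$$
The slopes of $\pi$ there are at most $u(|k|+1)/\gamma\le\rho(k)$. Finally, $\rho(k)=30\sqrt{\kappa u(k)^2}/\kappa$. ∎

**Lemma 3.2.** *For every real $w$, one has $\psi(w)\ge\kappa(\cosh 2w-1)$.*

**Proof.** For $j\ge1$ we have $\gamma/u(j)\le\ln u(j)-\ln u(j-1)$. Thus $\beta(k)\le\ln u(k)$ for $k\ge0$, and
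$$z(k)=2\kappa\sinh(2\ln u(k))\ge2\kappa\sinh(2\beta(k)).$$
Since $\sinh$ is convex on $[0,\infty)$, linear interpolation gives $\psi'(w)\ge2\kappa\sinh2w$ for all $w\ge0$. Integrate and use that $\psi$ is even. ∎

Now fix an iterate in $\mathcal N(\mu)$. For a level vector $k\in\mathbb Z^n$, let $d_x(k),d_s(k)$ solve (3) with right-hand side
$$p(k)=h(k)-2v.$$
In particular, $p(0)=2(\kappa e-v)$ gives Darvay's direction with target $\kappa^2\mu$. Define the residual and the scaled gap by
$$r(k)=\xi(-k)-v-Qp(k),\qquad g(k)=\|v\|^2+v^Tp(k).\tag{7}$$
Then
$$v+d_x(k)=\xi(k)+r(k),\qquad v+d_s(k)=\xi(-k)-r(k).\tag{8}$$
So $r(k)$ measures how far the full step lands from the chosen grid points. It plays the role of the fixed-point residual in [11]. The vectors in (8) need not be positive.

**Lemma 3.3.** *For every $k\in\mathbb Z^n$,*
$$z(k)^Tr(k)=n\kappa^2-g(k)-\|r(k)\|^2,\qquad0<e^Th(k)\le g(k)+9n.$$

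**Proof.** By orthogonality, the inner product of the left-hand sides in (8) is $g(k)$. Expanding the inner product of the right-hand sides gives the identity. By (2),
$$e^Th(k)\le v^Th(k)=g(k)+\|v\|^2\le g(k)+9n.\qquad∎$$

## 4. Analysis and complexity of the algorithm

### 4.1. The search direction and feasibility of the full step

A *run* consists of a piecewise constant vector $k(t)\in\mathbb Z^n$ and a continuous vector $w(t)\in\mathbb R^n$. It starts from $k=w=0$ and obeys
$$\frac{dw}{dt}=r(k(t)).$$
The levels change only through inspections, of which there are finitely many. To *inspect* coordinate $i$ means to

- increase $k_i$ by one if $\pi(w_i)-k_i>2/3$;
- decrease $k_i$ by one if $\pi(w_i)-k_i<-2/3$;
- leave $k_i$ unchanged otherwise.

A run is *admissible* if $\|\pi(w)-k\|_\infty\le1$ at all times. In an admissible run, $|\pi(w_i)-k_i|$ is at most $2/3$ just after an inspection of $i$, and at most $1/3$ if the level was changed.

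From an admissible run on $[0,T]$ we obtain the right-hand side
$$p^*=\frac{1-\lambda}T\int_0^Tp(k(t))\,dt.\tag{9}$$
Below we often omit the argument $k(t)$.

**Lemma 4.1.** *Every admissible run on $[0,t]$, with $t\le T$, satisfies*
$$\Psi(w(t))+\frac12\int_0^t\|r\|^2+\Big(1-\frac{\kappa^2}{18}\Big)\int_0^tg\ \le\ \frac32n\kappa^2t\tag{10}$$
*and $\|w(t)\|_\infty\le\lambda T$.*

**Proof.** Admissibility means that $w_i\in[\beta(k_i-1),\beta(k_i+1)]$ for all $i$. Between inspections, Lemmas 3.1 and 3.3 give
$$\begin{aligned}\frac d{dt}\Psi(w)&=z^Tr+(\psi'(w)-z)^Tr\\&\le n\kappa^2-g-\|r\|^2+\frac12\|r\|^2+\frac{\kappa^2}{18}e^Th\\&\le\frac32n\kappa^2-\Big(1-\frac{\kappa^2}{18}\Big)g-\frac12\|r\|^2.\end{aligned}$$
Inspections do not change $w$, so integration proves (10).

By Lemma 3.3, $g\ge-9n$. Hence (10) implies $\Psi(w(t))\le\frac{21}2nT$. Each of $nR$, $\ell$ and $1/\kappa$ is at most $2^\ell$, so Lemma 3.2 gives
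$$\exp(2|w_i(t)|)\le2+21nT/\kappa\le2+168\cdot8^\ell\le\exp(8\ell).$$
Therefore $|w_i(t)|\le4\ell=\lambda T$. ∎

The *boundary rule* inspects coordinate $i$ exactly when $|\pi(w_i)-k_i|=1$. Ties are handled in order of index.

**Lemma 4.2.** *The boundary rule extends every admissible run on $[0,t]$, with $0\le t\le T$, to an admissible run on $[0,T]$.*

**Proof.** The rule preserves admissibility, so we only need to exclude infinitely many inspections. Apply Lemma 4.1 to each finite initial part of the extension. It confines $w$ to a fixed bounded set, and hence $k$ to a fixed finite set. The speed of $\pi(w)$ is therefore bounded. Between two consecutive inspections of $i$ under this rule, $\pi(w_i)$ changes by one. Only finitely many inspections can thus occur up to time $T$. ∎

Write $\bar g=T^{-1}\int_0^Tg$.

**Lemma 4.3.** *For every admissible run on $[0,T]$, the full step with right-hand side $p^*$ lies in $\mathcal N(\mu/R)$. Moreover,*
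$$-3n\kappa^2\le\bar g\le\tfrac74n\kappa^2.$$

**Proof.** Let $d_x^*,d_s^*$ solve (3) for $p^*$, and put $\bar\xi^\pm=T^{-1}\int_0^T\xi(\pm k(t))\,dt$. By linearity and (8),
$$v+d_x^*=\lambda v+(1-\lambda)\Big(\bar\xi^++\frac{w(T)}T\Big),\qquad v+d_s^*=\lambda v+(1-\lambda)\Big(\bar\xi^--\frac{w(T)}T\Big).$$
Since $v\ge e$ and $\|w(T)\|_\infty\le\lambda T$, we obtain
$$v+d_x^*\ge(1-\lambda)\bar\xi^+>0,\qquad v+d_s^*\ge(1-\lambda)\bar\xi^->0.$$
The full step is therefore strictly feasible. The Cauchy–Schwarz inequality gives $\bar\xi^+\bar\xi^-\ge\kappa^2e$. By (5),
$$x^+s^+\ge\mu(1-\lambda)^2\kappa^2e\ge(\mu/R)e.$$

The first two terms of (10) are nonnegative, so $\bar g\le\frac{27}{17}n\kappa^2\le\frac74n\kappa^2$. Using (5) again,
$$\frac{(x^+)^Ts^+}\mu=(1-\lambda)\bar g+\lambda\|v\|^2\le\frac74n\kappa^2+\frac94n\kappa^2=\frac{8n}R.$$
This proves membership in $\mathcal N(\mu/R)$. The left-hand side is positive, which also gives $\bar g\ge-9n\lambda/(1-\lambda)\ge-3n\kappa^2$. ∎

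The next lemma is the source of both complexity bounds. Put $f=\rho(k)\,r(k)$.

**Lemma 4.4.** *Every admissible run on $[0,t]$, with $t\le T$, satisfies*
$$\int_0^t\|f\|_1\le300nT\tag{11}$$
*and contains at most $900nT$ level changes.*

**Proof.** By Lemma 4.2 we may assume $t=T$. Inequality (10) and Lemmas 3.3 and 4.3 yield
$$\int_0^T\|r\|^2\le9n\kappa^2T,\qquad\int_0^Te^Th\le T(\bar g+9n)\le11nT.$$
By Lemma 3.1 and the Cauchy–Schwarz inequality,
$$\int_0^T\|f\|_1\le\frac{30}\kappa\int_0^T\sum_i\sqrt{h(k_i)}\,|r_i|\le\frac{30}\kappa\sqrt{11nT\cdot9n\kappa^2T}\le300nT.$$

Consider a change of $k_i$, and the time interval since its previous change, or since time zero. Over this interval $\pi(w_i)$ moves by at least $1/3$. By Lemma 3.1 its speed is at most $|f_i|$, so the integral of $|f_i|$ over the interval is at least $1/3$. Summing over all changes proves the second claim. ∎

### 4.2. The deterministic complexity bound

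**Theorem 4.5.** *Let $(x^0,y^0,s^0)\in\mathcal N(\mu^0)$, $0<\varepsilon\le n\mu^0$ and $R\ge2$. Algorithm 1 with the boundary rule is deterministic. It returns a strictly feasible triple with $x^Ts\le\varepsilon$ after*
$$\left\lceil\frac{\log(9n\mu^0/\varepsilon)}{\log R}\right\rceil$$
*iterations, each of which takes $O\big(n^2m^{\omega-2}+n^2R\log(nR)\big)$ operations. For $R=2\lceil n^{(\omega-2)/2}\rceil$, the total number of operations is*
$$O\left(n^\omega\Big(1+\frac{\log(n\mu^0/\varepsilon)}{\log n}\Big)\right).$$

**Proof.** By Lemmas 4.2 and 4.3, the iterate after $j$ iterations lies in $\mathcal N(\mu^0/R^j)$. This gives the iteration count and the properties of the output.

Cutting $\bar A$ into $m\times m$ blocks, we compute $(\bar A\bar A^T)^{-1}\bar A$ in $O(nm^{\omega-1})$ operations and $Q$ in $O(n^2m^{\omega-2})$ operations. Computing $r(0)$ and solving (3) then cost $O(n^2)$.

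During the run we store $k$, $w$, $r$, the integral of $p$, and the breakpoints $\beta(k_i)$ and $\beta(k_i\pm1)$. Between inspections $r$ is constant. A ratio test therefore finds the next inspection time in $O(n)$ operations, and advancing the stored vectors also costs $O(n)$.

Under the boundary rule, each inspection changes one level $k_i$. By (7), $r$ then changes by a multiple of the $i$th column of $Q$ plus a multiple of the $i$th unit vector. The breakpoints are updated by their recurrence. Each level change thus costs $O(n)$ operations. By Lemma 4.4, the run costs $O(n^2T)=O(n^2R\log(nR))$.

For the stated choice of $R$, an iteration costs $O(n^\omega)$ and $\log R\ge\frac{\omega-2}2\log n$. ∎

With the customary choice $n\mu^0/\varepsilon=2^{O(L)}$, where $L\ge\log n$, the bound becomes $O(n^\omega L/\log n)$.

### 4.3. Matrices of small treewidth

The *row intersection graph* of $A$ has one vertex for each row. Two rows are adjacent if some column is nonzero in both. In this subsection, $A$ is given by its nonzero entries, together with a tree decomposition of this graph that has width at most $\tau$, where $\tau\ge1$, and $O(n)$ bags. We take $R=2$, so that $\ell$ and $T$ are $O(\log n)$.

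We use a rooted binary tree whose leaves are the column indices $1,\dots,n$. Let $I_\nu$ be the set of leaves in the subtree of node $\nu$. Write $\nu'\prec\nu$ if $\nu'$ is a proper descendant of $\nu$.

**Lemma 4.6.** *In $\tilde O(n\tau^{\omega-1})$ operations one can compute such a tree of height $O(\log n)$, and matrices $B_\nu,C_\nu$ with*
$$Q=\sum_\nu B_\nu C_\nu^T.\tag{12}$$
*Each of $B_\nu,C_\nu$ has at most $\tau+1$ columns, and its rows outside $I_\nu$ are zero. System (3) can then be solved in $\tilde O(n\tau)$ operations.*

**Proof.** Root the tree decomposition and find the highest bag containing each row. The support of a column is a clique, so it is contained in the deepest of the highest bags of its rows. Attach a copy of that bag as a new leaf, marked with the column. A zero column can be attached anywhere. By duplicating bags, make all degrees at most three.

A tree of maximum degree three with at least two marked leaves has an edge with at most two thirds of them on each side. Cut such an edge and recurse on both parts, stopping when a part has one marked leaf. The recursion tree has height $O(\log n)$, and the construction costs $\tilde O(n\tau)$.

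Assign each row to the lowest node $\nu$ for which $I_\nu$ contains its support. Let $\bar A_\nu$ consist of the rows of $\bar A$ assigned to $\nu$. If $\nu$ is internal, each of these rows occurs in bags on both sides of the edge cut at $\nu$, and hence in both end bags of that edge. The rows are also linearly independent. Thus every $\bar A_\nu$ has at most $\min\{\tau+1,|I_\nu|\}$ rows.

Working upward, put
$$B_\nu=\bar A_\nu^T-\sum_{\nu'\prec\nu}B_{\nu'}\big(C_{\nu'}^T\bar A_\nu^T\big),\qquad C_\nu=B_\nu(B_\nu^TB_\nu)^{-1}.$$
By induction these matrices are supported on $I_\nu$. Incomparable nodes have disjoint leaf sets, so this is block Gram–Schmidt orthogonalization of the rows of $\bar A$. Each $B_\nu$ has full column rank, and their ranges are mutually orthogonal and span the row space. This proves (12).

Using square blocks of order $\min\{\tau,|I_{\nu'}|\}$, the term for a pair $\nu'\prec\nu$ costs $O(|I_{\nu'}|\tau^{\omega-1})$. Computing $C_\nu$ costs $O(|I_\nu|\tau^{\omega-1})$. The total is $O(n\tau^{\omega-1}\log^2n)$.

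Formula (12) gives $d_s$ and $d_x$ in $\tilde O(n\tau)$ operations. We have $C_\nu^T\bar A_\nu^T=I$, and $C_\nu^T\bar A_{\nu'}^T=0$ unless $\nu'\succeq\nu$. The blocks of $d_y$ therefore satisfy
$$d_{y,\nu}=-C_\nu^T\Big(d_s+\sum_{\nu'\succ\nu}\bar A_{\nu'}^Td_{y,\nu'}\Big).$$
Evaluating them from the root downward, while accumulating the vector in parentheses, costs $\tilde O(n\tau)$. ∎

We can no longer afford a ratio test over all coordinates, so we use a different inspection schedule. Put
$$F(t)=\int_0^tf,\qquad\zeta=\frac1{150\ell},\qquad t_0=0.$$
The *dyadic rule* has two parts.

1. At time $t_j$, $j\ge1$, inspect every $i$ such that $|F_i(t_j)-F_i(t_{j-q})|\ge\zeta$ for some $q\in\{1,2,4,\dots\}$ dividing $j$.
2. If $t_j<T$, advance to $t_{j+1}=\min\{T,\ t_j+\zeta/\|f\|_\infty\}$. Here $f$ is evaluated after the inspections at $t_j$, and $\zeta/0=\infty$.

**Lemma 4.7.** *The dyadic rule produces an admissible run that reaches time $T$ in $O(n\log^2n)$ steps.*

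**Proof.** Suppose the run is admissible on $[0,t_j]$, where $t_j<T$. Each completed step contributes at least $\zeta$ to the integral in (11). Hence
$$j\le300nT/\zeta=360000\,nR\,\ell^2<2^{22\ell}.\tag{13}$$

Fix $i$. Let $t_{j'}\le t_j$ be its latest inspection time, with $j'=0$ if it has never been inspected. Just after that time, $|\pi(w_i)-k_i|\le2/3$. By Lemma 3.1, $w_i(t_{j'})$ is at distance at least $1/(3\rho(k_i))$ from both $\beta(k_i-1)$ and $\beta(k_i+1)$.

The interval $[j',j]$ splits into intervals $[j''-q,j'']$, where $q$ is a power of two dividing $j''$, with at most two of each length. By (13) there are at most $44\ell$ of them. None caused an inspection of $i$, so $F_i$ changed by less than $\zeta$ over each. For $t\in[t_j,t_{j+1}]$ we obtain
$$\rho(k_i)\,|w_i(t)-w_i(t_{j'})|=|F_i(t)-F_i(t_{j'})|\le(44\ell+1)\zeta<1/3.$$
Thus the run remains admissible up to $t_{j+1}$. Induction and (13) complete the proof. ∎

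Let $G$ be a matrix with $n$ columns and $O(\log n)$ rows. Let $G_\nu$ be $G$ with the columns outside $I_\nu$ set to zero. A *probe* of node $\nu$ returns either $G_\nu f$ for the current $f$, or $G_\nu F(t)$ for a specified $t$ not later than the current time.

**Lemma 4.8.** *Given (12), after $\tilde O(n\tau)$ initial operations, each level change and each probe can be carried out in $\tilde O(\tau)$ operations.*

**Proof.** Let $D=\mathrm{diag}(\rho(k))$. For all nodes $\nu$ and all comparable pairs $\nu,\nu'$, store
$$\eta_\nu=C_\nu^Tp(k),\qquad\Gamma_{\nu\nu'}=G_\nu DB_{\nu'},\qquad a_\nu=G_\nu D(\xi(-k)-v)-\sum_{\nu'\preceq\nu}\Gamma_{\nu\nu'}\eta_{\nu'}.$$
For incomparable nodes, $G_\nu DB_{\nu'}=0$. Hence (7) and (12) give
$$G_\nu f=a_\nu-\sum_{\nu'\succ\nu}\Gamma_{\nu\nu'}\eta_{\nu'},\tag{14}$$
which can be evaluated in $\tilde O(\tau)$ operations.

Coordinate $i$ contributes one summand to $\eta_\nu$, to $\Gamma_{\nu\nu'}$ and to the first term of $a_\nu$. It does so only when the nodes involved lie on the path from leaf $i$ to the root. A change of $k_i$ therefore affects $O(\log^2n)$ stored objects, and $O(\log n)$ terms in each affected $a_\nu$. The update costs $\tilde O(\tau)$. Initialization costs $\tilde O(n\tau)$ by the same count.

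Put $Y_\nu(t)=\int_0^t\eta_\nu$. At time zero, and whenever a level in $I_\nu$ changes, node $\nu$ appends a record to a list. The record holds the time, the new values of $\eta_\nu$, $a_\nu$ and $\Gamma_{\nu\nu'}$ for $\nu'\succ\nu$, and the current values of $Y_\nu$ and $G_\nu F$.

Given $t$, binary search finds the last record of $\nu$ with time $t'\le t$. With the values in that record,
$$Y_\nu(t)=Y_\nu(t')+(t-t')\eta_\nu,$$
and integration of (14) gives
$$G_\nu F(t)=G_\nu F(t')+(t-t')a_\nu-\sum_{\nu'\succ\nu}\Gamma_{\nu\nu'}\big(Y_{\nu'}(t)-Y_{\nu'}(t')\big).$$
The values of $Y_{\nu'}$ come from the list of $\nu'$. These formulas answer a probe, and supply the integrals for a new record, in $\tilde O(\tau)$ operations. ∎

**Theorem 4.9.** *Let $(x^0,y^0,s^0)\in\mathcal N(\mu^0)$ and $0<\varepsilon\le n\mu^0$. Suppose a tree decomposition of the row intersection graph of $A$ is given, with $O(n)$ bags and width at most $\tau$, where $\tau\ge1$. Then a randomized implementation of Algorithm 1 finds a strictly feasible triple with $x^Ts\le\varepsilon$ in*
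$$\tilde O\big(n\tau^{\omega-1}\log(9n\mu^0/\varepsilon)\big)$$
*expected operations. Its output is always correct.*

**Proof.** Fix the current iterate. By Lemmas 4.3, 4.6 and 4.7, it suffices to carry out the dyadic run in $\tilde O(n\tau)$ operations with probability at least $1/2$, and to handle failures.

*The sketch.* Let $G$ have $d$ rows and independent entries $\pm1/\sqrt d$, both signs being equally likely. By [1], for each fixed vector $\chi$, the inequalities $\frac12\|\chi\|\le\|G\chi\|\le\frac32\|\chi\|$ hold with probability at least $1-2\exp(-d/24)$.

The dyadic run is deterministic and is defined without reference to $G$. It involves $O(n\log^2n)$ vectors $\chi$ of the form $f$ or $F(t_j)-F(t_{j-q})$. For a suitable $d=O(\log n)$, a union bound shows that, with probability at least $1/2$,
$$\tfrac12\|\chi_{I_\nu}\|\le\|G_\nu\chi\|\le\tfrac32\|\chi_{I_\nu}\|\tag{15}$$
for all these vectors and all nodes. Assume (15). We show that each decision of the run is then computed exactly, so by induction the implementation follows that run.

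For $\sigma>0$, call $\nu$ *large* if $\|G_\nu\chi\|\ge\sigma/2$. If $|\chi_i|\ge\sigma$, every node on the path from $i$ to the root is large. Conversely, a large node satisfies $\|\chi_{I_\nu}\|_1\ge\sigma/3$. The number of large nodes is therefore
$$O(\|\chi\|_1\log n/\sigma).\tag{16}$$
At leaf $i$, the vector $G_\nu\chi$ determines $\chi_i$ exactly.

*Finding the coordinates to inspect.* Take $\chi=F(t_j)-F(t_{j-q})$ and $\sigma=\zeta$. Search from the root, expand only large nodes, and test the leaves reached. This finds exactly the indices with $|\chi_i|\ge\zeta$, using $O(1+\|\chi\|_1\log n/\zeta)$ probes. For fixed $q$ the time intervals do not overlap, so by (11) the norms $\|\chi\|_1$ sum to at most $300nT$. There are $O(\log n)$ values of $q$. All these searches together use $\tilde O(n)$ probes.

*Finding the step lengths.* Take $\chi=f$ and keep a priority queue with keys $\|G_\nu f\|$, initially containing the root. Repeatedly remove a node with the largest key. Insert its children, or record $|f_i|$ if it is leaf $i$. Stop when the queue is empty or all its keys are below half the largest recorded value.

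Until a leaf attaining $\|f\|_\infty$ is removed, the queue holds a node on the path to that leaf, with key at least $\|f\|_\infty/2$. The search therefore finds $\|f\|_\infty$. If $f\ne0$, it removes only nodes that are large for $\sigma=\|f\|_\infty$. In every step except the last,
$$\|f\|_1/\sigma=(t_{j+1}-t_j)\|f\|_1/\zeta.$$
By (11) and (16), these steps use $\tilde O(n)$ probes in total. The last step uses at most $2n$ probes.

*The remaining work.* To inspect $i$ at time $t$, use
$$w_i(t)=w_i(t')+\frac{F_i(t)-F_i(t')}{\rho(k_i)},$$
where $t'$ is its previous inspection time, or zero. The integral of $p_i$ is updated when $k_i$ changes and at time $T$. By Lemma 4.4 there are $\tilde O(n)$ level changes. Lemma 4.8 now bounds the cost of the run by $\tilde O(n\tau)$ whenever (15) holds.

*Failures.* Abort an attempt if it exceeds this bound. Otherwise compute the full step, which satisfies the equality constraints for any right-hand side. Check positivity and the inequalities defining $\mathcal N(\mu/2)$ in $O(n)$ operations. If the attempt is aborted or the check fails, repeat it with a new $G$. The expected number of attempts is at most two, and every accepted iterate lies in $\mathcal N(\mu/2)$. Summing over the $\lceil\log_2(9n\mu^0/\varepsilon)\rceil$ iterations proves the theorem. ∎

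## 5. Conclusions and remarks

From any point of the neighborhood (1), one full step of the scaled Newton system can divide the barrier parameter by $R$. A suitable right-hand side is found deterministically with $O(nR\log(nR))$ column operations on a fixed projection matrix. This gives a deterministic LO algorithm in matrix multiplication time, and a faster randomized algorithm when a tree decomposition of small width is given.

The small iteration count comes from reusing each projection many times, so the proper comparison with short-step methods is the total number of operations. We have not analyzed bit complexity or rounding errors, and the constants are not optimized. We do not know whether the bound of Theorem 4.9 can be attained deterministically.
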